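# Semidefinite Converse and Constant-Gap Capacity Analysis for Bounded-Power Cloud Relay Networks with Limited Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers multigroup multicasting over a two-hop network whose $L$ relays form clusters of size $N$. Relays in a cluster pool their received signals. The clusters report to a cloud over links of limited capacity, and the cloud can broadcast back to them. The two extreme cases, distributed relays and a MIMO relay, are usually designed by semidefinite relaxation (SDR) within the class of amplify-and-forward (AF) schemes. We show that a program of the same kind bounds the Shannon capacity for all link capacities, under arbitrary codes, nonlinear relays and any number of rounds of interaction.

Two capacity approximations follow. The first concerns $G$ equal groups with $M$ users in total, independent bounded zero-mean unit-variance fading, fixed total source and relay powers, and $c$ nats of link capacity per relay and symbol. With any prescribed probability below one, the max-min capacity is
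$$\log\Big(1+\frac LM\min\Big\{1,\frac{N+Mc}{G}\Big\}\Big)+O(1),$$
uniformly in $L,N,G,M,c$. The second concerns one group, unclustered relays and arbitrary channels. Here the better of stochastic beamformed Alamouti AF and decoding in the cloud is within $5+\log_2[(1+\varepsilon)(1+\bar\beta)]$ bits of capacity, where $\varepsilon$ is the largest relay SNR and $\bar\beta$ is the largest user SNR without coherent combining.

**Index terms:** cloud relay network, limited fronthaul, multigroup multicast, amplify-and-forward, SDR, capacity approximation.

## I. Introduction

Dense deployments of inexpensive access points make it attractive to carry traffic between distant devices over many relays, and to connect those relays to a processing center. This architecture is called a *cloud relay network* (C-RN) in [1]. Its performance depends on the links to the center. Unlimited links turn the relays into one MIMO relay, whereas links that carry only channel state information leave a distributed relay network. A designer needs to know what lies between these extremes.

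Wu, So, Pan and Ma [1] studied max-min-fair multigroup multicasting at both extremes. They proposed the beamformed Alamouti (BFA) AF scheme and bounded its loss relative to a two-variable SDR. They also described an intermediate network, with full sharing inside clusters and limited message passing between clusters, and left limited link capacity for future work. Stochastic beamforming [2], [3] brings the AF rate within a constant of the one-variable SDR rate. However, these relay guarantees compare AF with a relaxation of AF. They do not say how far AF is from the best possible scheme.

In this paper we address both issues through a converse that applies to every code and every interactive cloud protocol (Theorem 1). Its main term is the value of a semidefinite program with one matrix variable for each pair of nonnegative integers. The two variables of [1] appear as its first-order terms.

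For equal groups, independent bounded fading and fixed total powers, the converse determines the capacity to within a constant (Theorem 2). In particular, the number of relays needed to support a fixed, sufficiently large rate is of order
$$\max\Big\{M,\ \frac{GM}{N+Mc}\Big\}.\tag{1}$$
Thus the links start to matter at $c\asymp N/M$, and they deliver MIMO performance at $c\asymp G/M$. For one group and $N=1$, we obtain an explicit gap for arbitrary channels under total and per-relay power constraints (Theorem 3). Both gaps grow logarithmically with the SNRs.

It is worth comparing these results with earlier work. Gastpar and Vetterli [4] showed that AF is asymptotically optimal in certain large single-user networks. Dana and Hassibi [5] and Morgenshtern and Bölcskei [6] showed that matched-filter AF supports $G$ unicast pairs with order $G^2$ relays, and [6] quantified the saving from clustering. Our AF construction is of their type. Those results concern particular protocols, and at infinite SNR, $G$ relays already give full degrees of freedom [7]. Formula (1) shows that the quadratic count cannot be avoided at bounded power, and it gives the link capacity needed to reduce it.

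Among capacity approximations, noisy network coding [8] has a gap linear in the number of nodes. For one user and no cloud, the gap is $1.8$ bits in symmetric networks [9] and $O(\log L)$ in general [10]. The one-hop uplink and downlink of a cloud radio access network are treated in [11] and, for oblivious relays, in [12]. The approximations in [8]–[11] rest on the cut-set bound, which can exceed the capacity of a C-RN by an unbounded amount (Section V). We are not aware of a published approximation for two-hop C-RNs whose gap is independent of the numbers of relays and users.

Our proof borrows three ideas. Liu and Özgür [13] introduced reverse hypercontractivity into relay converses, and Lemma 1 below extends their one-relay, one-round argument. The product form of an interactive transcript is standard in distributed estimation; see, e.g., [14]. Revealing a weak Gaussian observation in order to control a conditional variance comes from stochastic localization [15]. The new step is to build from these a *local* estimator of each cluster's output that is common to all groups. Its Hermite expansion then ties all users to one semidefinite program.

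Section II introduces the model and two basic schemes. Section III states the converse, and Section IV derives the two capacity approximations. Section V gives an example and two extensions, and Section VI concludes. The longer proofs are in the Appendix.

We use natural logarithms unless stated otherwise. The superscripts $*$, $T$ and $H$ denote the conjugate, transpose and conjugate transpose. The symbols $\otimes$ and $\odot$ denote the Kronecker and element-wise products. We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. A *standard Gaussian* array has independent $\mathcal{CN}(0,1)$ entries.

## II. System Model and the Basic Relaying Schemes

### A. The Cloud Relay Network

There are $G$ sources, $L$ relays and $M$ users, each with one antenna, and there is no direct link. User $u$ wants the message of source $k(u)$, and every source has at least one user. The messages are independent and uniform. The channels are constant and known to all nodes.

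The relays form clusters $q=1,\dots,L/N$ of size $N$. Let $\mathbf f_k,\mathbf g_u\in\mathbb C^L$ be the channels of source $k$ and user $u$, and let $\mathbf f_k^q,\mathbf g_u^q\in\mathbb C^N$ be their restrictions to cluster $q$. A block of $n$ symbols is delivered in two hops.

1) *Source-to-relay hop.* Source $k$ sends $\mathbf s_k\in\mathbb C^n$ with $\mathbb E\|\mathbf s_k\|^2\le n$, so its power is absorbed into $\mathbf f_k$. Cluster $q$ receives
$$\mathbf R_q=\mathbf B_q+\mathbf N_q,\qquad \mathbf B_q=\sum_{k=1}^G\mathbf f_k^q\mathbf s_k^T .$$

2) *Relay-to-destination hop.* Cluster $q$ sends $\mathbf X_q\in\mathbb C^{N\times n}$, and user $u$ receives
$$\mathbf y_u^T=\sum_q(\mathbf g_u^q)^H\mathbf X_q+\boldsymbol\mu_u^T .$$

The noises $\mathbf N_q$ and $\boldsymbol\mu_u$ are independent and standard Gaussian.

### B. Limited Links and Power Constraints

Between the hops, the clusters run a protocol with any finite number of rounds. In each round, a prescribed cluster sends the cloud one symbol from a prescribed alphabet. This symbol may depend on the cluster's input and on all earlier symbols, which the cloud returns to every cluster. The product of the alphabet sizes used by cluster $q$ is at most $e^{nc_q}$.

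Let $\Pi$ be the list of all symbols, called the *transcript*. The output $\mathbf X_q$ is an arbitrary function of $(\mathbf R_q,\Pi)$. This covers any computation in the cloud, since the cloud observes only $\Pi$.

The powers $p_q=\mathbb E\|\mathbf X_q\|_F^2/n$ must lie in
$$\mathcal P=\Big\{\mathbf p\ge\mathbf 0:\ \sum_qp_q\le\bar P_0,\ \ p_q\le\bar P_q\ \text{for all }q\Big\}.$$
The *capacity* $C$ is the supremum of the rates, per symbol of each hop, at which all groups can be served simultaneously with vanishing error probability. The distributed relay network of [1] is the case $N=1$, $c_q=0$. The MIMO relay network is the case $N=L$.

### C. Stochastic AF and Decoding in the Cloud

In *stochastic AF* [2], [3], the AF weights are redrawn over time from a seed known to all nodes, and they meet the power constraints on average. In *cloud decoding*, the relays quantize their inputs, and the cloud decodes all messages and broadcasts them to the relays. Both schemes use Gaussian codebooks and treat interference as noise. We collect the facts that we need.

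**Proposition 1.**

a) *Let $Z_u$ be the instantaneous signal power of user $u$ under stochastic AF, and let $Z_u'$ be its interference-plus-noise power. If each $Z_u$ is exponential, then*
$$C\ge\min_u\log(1+\mathbb EZ_u/\mathbb EZ'_u)-0.58 .$$
*If each $Z_u$ is a sum of two i.i.d. exponentials, then $0.58$ can be replaced by $0.28$.*

b) *With $c$ nats per symbol, relay $\ell$ can supply the cloud with its noiseless input plus independent Gaussian noise of variance at most $(1+\sum_k|f_k^\ell|^2)/(1-e^{-c})$. Suppose that linear receivers in the cloud then give every source an SINR of at least $\gamma_1$, and that feasible transmit covariances give every user an SINR of at least $\gamma_2$. Then $C\ge\log(1+\min\{\gamma_1,\gamma_2\})$.*

c) *We have $C\le\max_{\mathbf Q}\min_u\log(1+\mathbf g_u^H\mathbf Q\mathbf g_u)$, where $\mathbf Q$ ranges over the transmit covariances allowed by $\mathcal P$.*

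*Proof:* For a), Jensen's inequality gives
$$\mathbb E\log(1+Z/Z')\ge\log\big(1+e^{\mathbb E\log Z}/\mathbb EZ'\big).$$
In the two cases, $\log\mathbb EZ-\mathbb E\log Z$ equals $0.577\ldots$ and $0.270\ldots$, respectively. Part b) is compress-and-forward without binning [16], with quantization noise variance $(1+\sum_k|f_k^\ell|^2)/(e^c-1)$. Part c) is the Gaussian maximum-entropy bound on the second hop. ∎

## III. A Semidefinite Converse for Cloud Relay Networks

The two basic schemes leave room for improvement. A relay could decode part of a message, forward a nonlinear function of its input, or adapt its quantizer and its AF weights to what the cloud has learned. To bound all such gains, we must answer three questions.

1) How much can the transcript reveal about one source?
2) How much of a cluster's output can add coherently at a user?
3) How must this coherent part be shared among all users of all groups?

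### A. A Multi-Variable SDR

Choose weights $\lambda_u\ge0$ with sum one, a set $\Omega$ of clusters, and positive numbers $\epsilon_q\ge\max_k\|\mathbf f_k^q\|^2$. Define
$$\mathbf F_q=\sum_u\lambda_u\,\mathbf f^q_{k(u)}(\mathbf f^q_{k(u)})^H,\qquad \mathbf G_q=\sum_u\lambda_u\,\mathbf g^q_u(\mathbf g^q_u)^H,$$
$$\sigma=\sum_{q\in\Omega}\operatorname{Tr}\mathbf F_q+4\sum_{q\notin\Omega}c_q\|\mathbf F_q\|,\qquad \beta=\max_{\mathbf p\in\mathcal P}\sum_{q\notin\Omega}p_q\|\mathbf G_q\|.$$

Put $\boldsymbol\kappa_k^q=\mathbf f_k^q/\sqrt{\epsilon_q}$. For integers $a,b\ge0$, let $\mathbf a_u^{ab}$ be the vector whose $q$th block is
$$\sqrt{\epsilon_q}\ \big((\boldsymbol\kappa^q_{k(u)})^*\big)^{\otimes a}\otimes(\boldsymbol\kappa^q_{k(u)})^{\otimes b}\otimes\mathbf g_u^q .$$
Writing $\operatorname{Tr}_q$ for the trace of the $q$th diagonal block, consider
$$
\begin{aligned}
\text{(MSDR)}\qquad\theta=\sup_{\mathbf W_{ab}\succeq\mathbf 0}\ \ &\sum_u\lambda_u\sum_{a,b\ge0}(\mathbf a_u^{ab})^H\mathbf W_{ab}\,\mathbf a_u^{ab}\\
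\text{subject to}\ \ &\Big(\sum_{a,b\ge0}\operatorname{Tr}_q\mathbf W_{ab}\Big)_q\in\mathcal P .
\end{aligned}
$$

### B. The Capacity Upper Bound

**Theorem 1.** *For every network of Section II, every choice of $\lambda_u$, $\Omega$ and $\epsilon_q$ as above, and every $\tau\ge2\max_q\epsilon_q$,*
$$C\le\log(1+\tau)+\frac\sigma\tau+\log\Big(1+\beta+\frac{4\theta}\tau\Big).\tag{2}$$

The proof is given in Appendix A. The first term pays for showing each user its own codeword at SNR $\tau$. The second term answers Question 1). The third answers Questions 2) and 3), because the same matrices $\mathbf W_{ab}$ serve every user.

*Remark 1:* The blocks of $\mathbf a_u^{10}$ and $\mathbf a_u^{01}$ have the forms $\mathbf f^*\otimes\mathbf g$ and $\mathbf f\otimes\mathbf g$. For $N=1$ and $N=L$, these vectors generate the signal matrices $\mathbf A_{k,i}$ and $\bar{\mathbf A}_{k,i}$ in Problem (R2SDR) of [1]. Thus $\mathbf W_{10}$ and $\mathbf W_{01}$ correspond to the two BFA beamformers. The other variables account for nonlinear processing and for the transcript.

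## IV. Special Cases with Constant Capacity Gaps

### A. Multigroup Multicasting over Random Channels

Fix $\Lambda\ge2$ and make the following assumptions.

- Each group has $M/G$ users, and $c_q=Nc$ for every cluster.
- The first-hop channels are $\mathbf f_k=\sqrt{P/G}\,\mathbf h_k$, where $P$ is the total source power.
- The entries of all $\mathbf h_k$ and $\mathbf g_u$ are independent, with mean zero, variance one and modulus at most $\Lambda$.
- The relays have only the total power constraint, and $P,\bar P_0\in[1/\Lambda,\Lambda]$.

**Theorem 2.** *There is an absolute constant $K$ such that, under these assumptions and for all $L,N,G,M$ and $c\ge0$, with probability at least $1-1/\Lambda$,*
$$\Big|\,C-\log\Big(1+\frac LM\min\Big\{1,\frac{N+Mc}G\Big\}\Big)\Big|\le K\log\Lambda.\tag{3}$$
*The lower bound is attained by the better of stochastic AF and cloud decoding.*

The proof is given in Appendix B. Table I lists the three regimes.

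**Table I. Summary of the capacity regimes in Theorem 2**

| Regime | Order of the effective SINR | Scheme within a constant of capacity |
|---|---|---|
| $N\le G$ and $c\le N/M$ | $LN/(GM)$ | AF, with the links unused |
| $N/M\le c\le G/M$ | $Lc/G$ | cloud decoding |
| $c\ge G/M$ or $N\ge G$ | $L/M$, as for the MIMO relay | cloud decoding or AF, respectively |

Theorem 2 has two consequences for system design. First, no hybrid, nonlinear or interactive scheme improves on the two basic schemes by more than a constant. Second, clusters of size $N$ are worth the same, up to a constant, as $N/M$ nats of link capacity per relay. Solving (3) for $L$ at a fixed rate larger than $K\log\Lambda$ gives (1).

### B. Single-Group Multicasting over Arbitrary Channels

Now let $G=N=1$, with arbitrary channels, link capacities and power budgets. Define
$$\varepsilon=\max_\ell|f^\ell|^2,\qquad\bar\beta=\max_u\max_{\mathbf p\in\mathcal P}\sum_\ell|g_u^\ell|^2p_\ell,\qquad\mathbf a_u=\mathbf f^*\odot\mathbf g_u .$$
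The SDR value of [1] for this network is
$$\theta_{\rm AF}=\max_{\mathbf W\succeq\mathbf 0}\Big\{\min_u\frac{\mathbf a_u^H\mathbf W\mathbf a_u}{1+\sum_\ell|g_u^\ell|^2W_{\ell\ell}}:\ \big((1+|f^\ell|^2)W_{\ell\ell}\big)_\ell\in\mathcal P\Big\}.$$
The two hops of cloud decoding provide the SNRs
$$\theta_{\rm UL}=\sum_\ell\frac{|f^\ell|^2(1-e^{-c_\ell})}{1+|f^\ell|^2},\qquad\theta_{\rm MC}=\max_{\mathbf Q\succeq\mathbf 0,\ \operatorname{diag}\mathbf Q\in\mathcal P}\ \min_u\mathbf g_u^H\mathbf Q\mathbf g_u .$$

**Theorem 3.** *Let $G=N=1$ and $\vartheta=\max\{\theta_{\rm AF},\min\{\theta_{\rm UL},\theta_{\rm MC}\}\}$. Then*
$$-0.28\le C-\log(1+\vartheta)\le3.06+\log[(1+\varepsilon)(1+\bar\beta)].$$
*The lower bound is attained by the better of stochastic BFA AF and cloud decoding.*

*Proof:* Let $\mathbf W^\star$ attain $\theta_{\rm AF}$. After the phase rotation in [1, Sec. IV-A], the BFA SINR of user $u$ is
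$$\frac{|\mathbf a_u^H\mathbf w_1|^2+|\mathbf a_u^H\mathbf w_2|^2}{1+\sum_\ell|g_u^\ell|^2(|w_1^\ell|^2+|w_2^\ell|^2)} .$$
Draw $\mathbf w_1$ and $\mathbf w_2$ independently from $\mathcal{CN}(\mathbf 0,\mathbf W^\star/2)$. Proposition 1a) gives the rate $\log(1+\theta_{\rm AF})-0.28$. Proposition 1b), with maximum-ratio combining, gives $\log(1+\min\{\theta_{\rm UL},\theta_{\rm MC}\})$. This proves the lower bound.

If $\theta_{\rm MC}\le\theta_{\rm UL}$, the upper bound follows from Proposition 1c). Otherwise $\vartheta=\max\{\theta_{\rm AF},\theta_{\rm UL}\}$, and we apply Theorem 1 with $\Omega=\{\ell:c_\ell\ge1/4\}$. Then $\beta\le\bar\beta$. Since $\min\{1,4c\}\le4.6(1-e^{-c})$, we also have $\sigma\le4.6(1+\varepsilon)\vartheta$.

To bound $\theta$, note that $\mathbf a_u^{ab}=\mathbf D_{ab}\mathbf a_u^{00}$, where $\mathbf D_{ab}$ is a diagonal contraction that does not depend on $u$. Hence all variables of (MSDR) can be merged into $\sum_{a,b}\mathbf D_{ab}^H\mathbf W_{ab}\mathbf D_{ab}$, whose diagonal lies in $\mathcal P$.

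Let $\epsilon_\ell\downarrow|f^\ell|^2$. In the limit, $\mathbf a_u^{00}$ differs from $\mathbf a_u$ by a diagonal unitary common to all users. Choosing $\lambda$ by the minimax theorem, we obtain in the limit
$$\theta\le\max_{\mathbf W\succeq\mathbf 0,\ \operatorname{diag}\mathbf W\in\mathcal P}\ \min_u\mathbf a_u^H\mathbf W\mathbf a_u\le(1+\varepsilon)(1+\bar\beta)\,\theta_{\rm AF}.$$
The last step holds because $\mathbf W/(1+\varepsilon)$ is feasible in the definition of $\theta_{\rm AF}$.

Finally, take $\tau=7(1+\varepsilon)(1+\vartheta)-1$. Then (2) gives
$$C\le\log[7(1+\varepsilon)(1+\vartheta)]+\frac{4.6}7+\log\Big[\frac{11}7(1+\bar\beta)\Big],$$
and $\log11+4.6/7<3.06$. ∎

The two constants add to $3.34$ nats, which is less than $5$ bits.

## V. An Example and Two Extensions

### A. Comparison with the Cut-Set Bound

Let $G=M=N=1$, $g^\ell=1$ and $|f^\ell|^2=c_\ell=\bar P_0=L^{-1/2}$, with no per-relay constraints. Evaluate the cut-set bound with identical Gaussian relay inputs.

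A cut with the cloud and $j$ relays on the user's side has value at least
$$\log(1+jL^{-1/2})+(L-j)L^{-1/2}\ge\log(1+\sqrt L).$$
A cut with the cloud on the source's side is finite only if all relays are on that side, and its value is then $\log(1+\sqrt L)$. The cut-set bound therefore equals the MIMO relay capacity $\log(1+\sqrt L)$.

In contrast, Theorem 1 with $\Omega=\emptyset$ and $\epsilon_\ell=L^{-1/2}$ has $\sigma=4$, $\theta=1$ and $\beta\le1$. Taking $\tau=7$ shows that $C\le3.6$ nats for every $L$.

### B. Return Links

The upper bounds allow unlimited return links, but the schemes need little. Stochastic AF needs none. Cloud decoding needs one common broadcast of the decoded messages, whose rate is at most $\sum_qc_q$.

In Theorem 2, dedicated return links of $d=\min\{1,Mc/G\}$ nats per relay also suffice. The cloud quantizes each relay's transmit signal with a Gaussian test channel of rate $d$ and the same output power. This multiplies the signal and interference powers by $1-e^{-d}$, and it adds noise of power at most $\Lambda^2\bar P_0$ at each user. The second-hop SINR in Appendix B then has order at least $Ld/M$, as required.

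### C. Rayleigh Fading

Suppose that the entries of $\mathbf h_k$ and $\mathbf g_u$ are standard Gaussian. With probability at least $1-\delta$, all have squared modulus at most $\log(2LM/\delta)$. Conditioned on this event, they are independent with mean zero and a common variance in $[1/4,1]$, which can be absorbed into $P$ and $\bar P_0$. For fixed $P$, $\bar P_0$ and $\delta$, formula (3) therefore holds with probability at least $1-2\delta$ and a gap of $O(\log\log(3LM))$.

## VI. Conclusions

We have shown that a multi-variable SDR bounds the capacity of a C-RN under arbitrary coding and interactive cloud processing. For bounded independent fading and fixed total powers, this determines the multigroup multicast capacity to within a constant, from distributed relays to the MIMO relay. For one group and unclustered relays, it gives an explicit approximation for arbitrary channels in terms of the SDR of [1].

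The results have several limits. The gaps are additive and grow with the SNRs, so they give neither the degrees of freedom nor a constant-factor approximation at low rates. The constant in Theorem 2 has not been optimized. We have not treated interference temperature constraints, or return links smaller than those in Section V-B.## Appendix

### A. Proof of Theore m 1

The proof has four steps. Fix a code with power vector $\mathbf p$, and write $\mathbf S=(\mathbf s_1,\dots,\mathbf s_G)$. Larger links cannot decrease $C$, and (2) is continuous in the $c_q$, so we may assume that all $c_q>0$.

Every auxiliary Gaussian array below is standard and independent of everything introduced before it. Let $\gamma$ denote the standard Gaussian density or measure of the appropriate dimension.*Step 1: Extending the transcript.* We attach a *probe* $\mathbf O_q$ to each cluster. For $q\in\Omega$, let $\mathbf O_q=\mathbf R_q$. For $q\notin\Omega$, let
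$$\mathbf O_q=\sqrt{t_q/p_q}\,\mathbf X_q+\mathbf Z_q ,$$
where $\mathbf Z_q$ is Gaussian and the first term is zero if $p_q=0$. The number $t_q\in[0,c_q]$ will be chosen in Step 3. Put $\mathcal T=(\Pi,(\mathbf O_q)_q)$.

A *strategy* for a cluster is a randomized rule for producing its link symbols and then its probe. Its *factor* at $(\pi,\mathbf o)$ is the product of two terms:

- the probability that it produces its own symbols in $\pi$ when fed the other symbols in $\pi$;
- the conditional density of its probe at $\mathbf o$.

If the clusters randomize independently, the density of $\mathcal T$ is the product of their factors.

Given $\mathbf S$, the true clusters randomize independently through $(\mathbf N_q,\mathbf Z_q)$. Let $\Phi_q$ denote their factors. For $q\notin\Omega$, let $\varphi_q(\mathbf R)$ be the factor with the input frozen at $\mathbf R$, so that
$$\Phi_q=\int\varphi_q(\mathbf B_q+\mathbf N)\,d\gamma(\mathbf N).$$
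All factors are evaluated at the true $\mathcal T$. By Bayes' rule, the $\mathbf N_q$ are independent given $(\mathbf S,\mathcal T)$. For $q\notin\Omega$, the conditional density of $\mathbf N_q$ with respect to $\gamma$ is
$$\eta_q(\mathbf N)=\varphi_q(\mathbf B_q+\mathbf N)/\Phi_q .$$

A *surrogate* for cluster $q$ is a strategy that sees only a noisy copy $\mathbf U$ of $\mathbf B_q$, where the noise is independent of $(\mathbf S,\mathcal T)$. If its factor is $\hat\Phi_q$, its *loss* is $\mathbb E\log(\Phi_q/\hat\Phi_q)$. The loss is the average relative entropy between the true law of $\mathcal T$ given $\mathbf S$ and the law obtained by replacing cluster $q$ with the surrogate. In particular, it is nonnegative.

For a density $\eta$ with respect to $\gamma$, write $\operatorname{Ent}\eta=\int\eta\log\eta\,d\gamma$.

**Lemma 1.** *Let $q\notin\Omega$.*

1) *We have $\mathbb E\operatorname{Ent}\eta_q\le2nc_q$.*

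2) *Let $\mathbf E$ have orthonormal columns, let $\rho^2\le1/2$, and let $\mathbf U=\mathbf B_q+\rho\mathbf E\mathbf Z$ with $\mathbf Z$ Gaussian. Then some surrogate has loss at most $2\rho^2\,\mathbb E\operatorname{Ent}\eta_q^{\mathbf E}$, where $\eta_q^{\mathbf E}$ is the density of $\mathbf E^H\mathbf N$ when $\mathbf N$ has density $\eta_q$.*

*Proof:* For 1), consider the surrogate that sends uniform symbols and a pure-noise probe. Its factor satisfies $\Phi_q^0\ge e^{-nc_q}\gamma(\mathbf O_q)$. On the other hand, $\varphi_q(\mathbf R_q)=\gamma(\mathbf Z_q)$ almost surely. Since this surrogate has nonnegative loss,
$$\mathbb E\operatorname{Ent}\eta_q=\mathbb E\log\frac{\varphi_q(\mathbf R_q)}{\Phi_q}\le\mathbb E\log\frac{\varphi_q(\mathbf R_q)}{\Phi_q^0}\le nc_q+nt_q\le2nc_q .$$

For 2), let the surrogate add to $\mathbf U$ Gaussian noise with column covariance $\mathbf I-\rho^2\mathbf E\mathbf E^H$, and then run the true cluster on the result. Writing $\eta=\eta_q^{\mathbf E}$, we have
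$$\hat\Phi_q/\Phi_q=(T_\rho\eta)(\mathbf Z):=\int\eta\big(\rho\mathbf Z+\sqrt{1-\rho^2}\,\mathbf Z'\big)\,d\gamma(\mathbf Z').$$
Borell's reverse hypercontractive inequality ([17]; see also [13, Lemma 2]) states that, for $\eta\ge0$,
$$\int\log T_\rho\eta\,d\gamma\ge\frac1{1-\rho^2}\log\int\eta^{1-\rho^2}d\gamma .$$
Jensen's inequality under the probability measure $\eta\,d\gamma$ gives
$$\log\int\eta^{1-\rho^2}d\gamma\ge-\rho^2\operatorname{Ent}\eta .$$
Hence the loss is at most $\frac{\rho^2}{1-\rho^2}\mathbb E\operatorname{Ent}\eta\le2\rho^2\,\mathbb E\operatorname{Ent}\eta$. ∎

*Step 2: The information in the extended transcript.* Give the users of group $k$ the side information
$$\mathcal G_k=\big((\mathbf s_j)_{j\ne k},\ \mathbf s_k+\boldsymbol\zeta/\sqrt\tau\big),$$
where $\boldsymbol\zeta\in\mathbb C^n$ is Gaussian. Since the sources are independent,
$$I(\mathbf s_k;\mathcal G_k)\le n\log(1+\tau).\tag{4}$$

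From $\mathcal G_k$ one can compute $\mathbf U_{k,q}=\mathbf B_q+\mathbf f_k^q\boldsymbol\zeta^T/\sqrt\tau$ for every $q$. Replace each cluster by a surrogate that sees $\mathbf U_{k,q}$, and let $\Delta_{k,q}$ be its loss. The product of the surrogate factors is a density for $\mathcal T$ that depends only on $\mathcal G_k$. Using it as a reference density gives
$$I(\mathbf s_k;\mathcal T\mid\mathcal G_k)\le\sum_q\Delta_{k,q}.$$

For $q\in\Omega$, run the true cluster on $\mathbf U_{k,q}$ plus fresh Gaussian noise. Then
$$\Delta_{k,q}=\mathbb E\|\mathbf U_{k,q}-\mathbf B_q\|_F^2=n\|\mathbf f_k^q\|^2/\tau .$$

For $q\notin\Omega$, apply Lemma 1 with $\mathbf E_k=\mathbf f_k^q/\|\mathbf f_k^q\|$ and $\rho^2=\|\mathbf f_k^q\|^2/\tau$. If $\mathbf f_k^q=\mathbf 0$, the loss is zero. To sum over the groups, we use the entropic Gaussian Brascamp–Lieb inequality [18]. It states that if $w_k\ge0$ and $\sum_kw_k\mathbf E_k\mathbf E_k^H\preceq w\mathbf I$, then
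$$\sum_kw_k\operatorname{Ent}\eta^{\mathbf E_k}\le w\operatorname{Ent}\eta .$$
It follows that
$$\sum_u\lambda_u\Delta_{k(u),q}\le\frac{2\|\mathbf F_q\|}\tau\,\mathbb E\operatorname{Ent}\eta_q\le\frac{4nc_q\|\mathbf F_q\|}\tau .$$
Summing over $q$ yields
$$\sum_u\lambda_uI(\mathbf s_{k(u)};\mathcal T\mid\mathcal G_{k(u)})\le n\sigma/\tau.\tag{5}$$

*Step 3: A local estimator of the coherent part.* For $q\notin\Omega$, let
$$\boldsymbol\Psi_q=\mathbb E[\mathbf X_q\mid\mathbf S,\mathcal T]=\mathbb E[\mathbf X_q\mid\mathbf S,\Pi,\mathbf O_q].$$
The second equality follows from the formula for $\eta_q$. Put $\rho_q^2=\epsilon_q/\tau\le1/2$ and $\mathbf U=\mathbf B_q+\rho_q\mathbf Z$, where $\mathbf Z\in\mathbb C^{N\times n}$ is Gaussian.

**Lemma 2.** *For each $q\notin\Omega$, there are $t_q\in[0,c_q]$ and a function $\boldsymbol\Gamma_q$ such that*
$$\mathbb E\|\boldsymbol\Gamma_q(\mathbf U,\Pi,\mathbf O_q)-\boldsymbol\Psi_q\|_F^2\le4n\rho_q^2p_q .$$

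*Proof:* The case $p_q=0$ is trivial. Otherwise, let $\mathbf O(t)$ be the probe of strength $t$, and put
$$D(t)=\mathbb E\big\|\mathbb E[\mathbf X_q\mid\mathbf U,\Pi,\mathbf O(t)]-\mathbb E[\mathbf X_q\mid\mathbf S,\Pi,\mathbf O(t)]\big\|_F^2 .$$
Adding $\mathbf U$ to the second conditioning changes nothing. Thus $D(t)$ is the difference of two minimum mean-square errors.

For complex Gaussian noise, the I-MMSE identity [19] states that the derivative of mutual information with respect to SNR equals the minimum mean-square error. With $\mathbf O=\mathbf O(c_q)$, it gives
$$\frac1{p_q}\int_0^{c_q}D(t)\,dt=I(\mathbf X_q;\mathbf O\mid\mathbf U,\Pi)-I(\mathbf X_q;\mathbf O\mid\mathbf S,\mathbf U,\Pi)=I(\mathbf S;\mathbf O\mid\mathbf U,\Pi).$$

Take the surrogate of Lemma 1 with $\mathbf E=\mathbf I$ and probe strength $c_q$. Let $\Phi_q'$ and $\hat\Phi_q'$ be the true and surrogate factors with the probe integrated out. Then $\Phi_q/\Phi_q'$ is the density of $\mathbf O$ given $(\mathbf S,\Pi)$. Likewise, $\hat\Phi_q/\hat\Phi_q'$ is a density for $\mathbf O$ that depends only on $(\mathbf U,\Pi)$. Therefore
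$$I(\mathbf S;\mathbf O\mid\mathbf U,\Pi)\le\mathbb E\log\frac{\Phi_q}{\hat\Phi_q}-\mathbb E\log\frac{\Phi_q'}{\hat\Phi_q'}\le4n\rho_q^2c_q ,$$
because the subtracted term is an average relative entropy between two laws of $\Pi$.

Hence $D(t_q)\le4n\rho_q^2p_q$ for some $t_q\in[0,c_q]$. Take $\boldsymbol\Gamma_q=\mathbb E[\mathbf X_q\mid\mathbf U,\Pi,\mathbf O(t_q)]$. ∎

We fix these $t_q$ and $\boldsymbol\Gamma_q$. Note that they do not depend on the group.

*Step 4: From the estimators to (MSDR).* For $q\notin\Omega$, define the error function
$$\mathbf e_q(\mathbf Z)=\boldsymbol\Gamma_q(\mathbf B_q+\rho_q\mathbf Z,\Pi,\mathbf O_q)-\boldsymbol\Psi_q .$$
With $\boldsymbol\kappa=\boldsymbol\kappa_k^q$ and $\mathbf Z'$ Gaussian, the matrix
$$\mathbf Z_{k,q}=\boldsymbol\kappa\boldsymbol\zeta^T+(\mathbf I-\boldsymbol\kappa\boldsymbol\kappa^H)^{1/2}\mathbf Z'$$
is standard Gaussian. Moreover, $\mathbf B_q+\rho_q\boldsymbol\kappa\boldsymbol\zeta^T=\mathbf U_{k,q}$. Thus
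$$\hat{\boldsymbol\Psi}_{k,q}=\mathbb E_{\mathbf Z'}\boldsymbol\Gamma_q(\mathbf B_q+\rho_q\mathbf Z_{k,q},\Pi,\mathbf O_q)$$
is a function of $(\mathcal G_k,\mathcal T)$, and $\hat{\boldsymbol\Psi}_{k,q}-\boldsymbol\Psi_q=\mathbb E_{\mathbf Z'}\mathbf e_q(\mathbf Z_{k,q})$.

We now use the complex Hermite expansion [20, Chs. 3–4]. Every square-integrable scalar function of $\mathbf Z$ can be written in terms of Wick products as
$$e(\mathbf Z)=\sum_{a,b\ge0}\big\langle T_{ab},\,{:}\mathbf Z^{\otimes a}\otimes(\mathbf Z^*)^{\otimes b}{:}\big\rangle,\qquad\mathbb E|e|^2=\sum_{a,b}a!\,b!\,\|T_{ab}\|_F^2 .$$
Here the pairing is bilinear, and $T_{ab}$ is symmetric in its first $a$ and in its last $b$ factors. We need three standard properties:

- Terms with different $(a,b)$ are orthogonal.
- A term with an arbitrary coefficient tensor $T$ has second moment at most $a!\,b!\,\|T\|_F^2$.
- Conditioning a Wick product on a jointly Gaussian vector replaces each factor by its conditional expectation.

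Fix $(\mathbf S,\mathcal T)$ and expand each entry of $\mathbf e_q$. Contract the time indices of its tensor $T_{ab}$ with ${:}\boldsymbol\zeta^{\otimes a}\otimes(\boldsymbol\zeta^*)^{\otimes b}{:}$, leaving the antenna indices free. Collecting all entries gives matrices $\mathbf e_q^{ab}\in\mathbb C^{N^{a+b+1}\times n}$ that do not depend on $k$.

Since $\mathbb E[\mathbf Z_{k,q}\mid\boldsymbol\zeta]=\boldsymbol\kappa\boldsymbol\zeta^T$, we have, for every $\mathbf g\in\mathbb C^N$,
$$\mathbf g^H(\hat{\boldsymbol\Psi}_{k,q}-\boldsymbol\Psi_q)=\sum_{a,b}\big((\boldsymbol\kappa^*)^{\otimes a}\otimes\boldsymbol\kappa^{\otimes b}\otimes\mathbf g\big)^H\mathbf e_q^{ab}.\tag{6}$$
By the second property and Lemma 2,
$$\sum_{a,b}\mathbb E\|\mathbf e_q^{ab}\|_F^2\le\mathbb E\|\mathbf e_q\|_F^2\le4n\epsilon_qp_q/\tau.\tag{7}$$

Stack the blocks $\mathbf e_q^{ab}/\sqrt{\epsilon_q}$ into a matrix $\mathbf Y_{ab}$, using zero blocks for $q\in\Omega$. Set
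$$\mathbf W_{ab}=\frac\tau{4n}\,\mathbb E[\mathbf Y_{ab}\mathbf Y_{ab}^H].$$
By (7), these matrices are feasible for (MSDR).

Consider a user $u$ in group $k$. We estimate $\mathbf y_u$ from $(\mathcal G_k,\mathcal T)$ by
$$\hat{\mathbf y}_u^T=\sum_{q\in\Omega}(\mathbf g_u^q)^H\mathbf X_q+\sum_{q\notin\Omega}(\mathbf g_u^q)^H\hat{\boldsymbol\Psi}_{k,q}.$$
Given $(\mathbf S,\mathcal T,\boldsymbol\zeta)$, the noise $\boldsymbol\mu_u$ and the differences $\mathbf X_q-\boldsymbol\Psi_q$ are independent and centered. Let
$$\boldsymbol\Sigma_q=\frac1n\mathbb E[(\mathbf X_q-\boldsymbol\Psi_q)(\mathbf X_q-\boldsymbol\Psi_q)^H],$$
so that $\operatorname{Tr}\boldsymbol\Sigma_q\le p_q$. Then (6) and orthogonality give
$$v_u:=\frac1n\mathbb E\|\mathbf y_u-\hat{\mathbf y}_u\|^2=1+\sum_{q\notin\Omega}(\mathbf g_u^q)^H\boldsymbol\Sigma_q\mathbf g_u^q+\frac4\tau\sum_{a,b}(\mathbf a_u^{ab})^H\mathbf W_{ab}\mathbf a_u^{ab}.$$
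Consequently,
$$\sum_u\lambda_uv_u\le1+\beta+4\theta/\tau.\tag{8}$$

The Gaussian maximum-entropy bound yields
$$I(\mathbf s_k;\mathbf y_u\mid\mathcal G_k,\mathcal T)\le h(\mathbf y_u\mid\mathcal G_k,\mathcal T)-h(\boldsymbol\mu_u)\le n\log v_u .$$
For a reliable sequence of codes of rate $R$, Fano's inequality and the chain rule now give
$$nR-o(n)\le I(\mathbf s_k;\mathcal G_k)+I(\mathbf s_k;\mathcal T\mid\mathcal G_k)+n\log v_u .$$
Average this with the weights $\lambda_u$, and apply (4), (5), (8) and the concavity of the logarithm. This proves (2). ∎

### B. Proof of Theorem 2

Throughout, $K$ denotes an absolute constant that may change from line to line. We write $A\lesssim B$ if $A\le\Lambda^KB$. Each high-probability estimate below can be made to fail with probability at most $1/(20\Lambda)$ by enlarging $K$, and fewer than twenty are used. Let $\mathbf H_q=[\mathbf h_1^q,\dots,\mathbf h_G^q]$.

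**Lemma 3.** *Let the scalar variables $\xi$ below be independent, with mean zero, variance one and modulus at most $\Lambda$.*

1) *Let $\mathbf A$ have blocks $\xi_{\ell u}\mathbf t_{\ell u}$ for $\ell\le L'$ and $u\le M'$, where the $\mathbf t_{\ell u}$ are fixed column vectors of norm at most one. Then, for $x\ge0$,*
$$\Pr\big(\|\mathbf A\|>K\Lambda(\sqrt{L'}+\sqrt{M'}+x)\big)\le Ke^{-x^2}.$$
*In particular, $\mathbb E\|\mathbf A\|^2\lesssim L'+M'$.*

2) *Consider at most $J$ independent variables of the form $Y=\|\mathbf T\boldsymbol\xi\|^2$, each with a fixed matrix $\mathbf T$ and with mean at most $\nu$. For $x>0$, their sum exceeds $(1+x)J\nu$ with probability at most $3\Lambda^2/(x^2J)$.*

*Proof:* For a unit vector $\mathbf v$, the norm $\|\mathbf A\mathbf v\|$ is a convex $1$-Lipschitz function of the $\xi_{\ell u}$, with mean at most $\sqrt{L'}$. By Talagrand's inequality [21, Thm. 2.1.13], such a function exceeds its mean by $K\Lambda x$ with probability at most $Ke^{-x^2}$. A union bound over a $1/2$-net of size $25^{M'}$ proves 1).

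For 2), expanding the fourth power gives $\mathbb E|\mathbf t^T\boldsymbol\xi|^4\le3\Lambda^2\|\mathbf t\|^4$. Minkowski's inequality then gives $\mathbb EY^2\le3\Lambda^2(\mathbb EY)^2$, and Chebyshev's inequality completes the proof. ∎

By a union bound, part 2) shows that $J$ such sums are simultaneously $\lesssim J\nu$ with high probability. If $N\le G$, then part 1) and Markov's inequality give, with high probability,
$$\sum_q\|\mathbf H_q\|^2\lesssim LG/N.\tag{9}$$

*Step 1: The upper bound.* Take $\lambda_u=1/M$ and $\epsilon_q=\epsilon=4\Lambda^2PN/G$, so that $\|\boldsymbol\kappa_k^q\|\le1/2$. Let $\mathbf A_{ab}$ be the matrix with columns $\mathbf a_u^{ab}/\sqrt\epsilon$.

Given the first-hop channels, $2^{a+b}\mathbf A_{ab}$ has the form in part 1) of Lemma 3, up to the order of its rows. Markov's inequality therefore gives, with high probability,
$$\sum_{a,b}\|\mathbf A_{ab}\|^2\lesssim L+M.\tag{10}$$
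The columns of $\mathbf A_{00}$ are the $\mathbf g_u$. Averaging over the users in Proposition 1c) thus yields
$$C\le\log(1+\bar P_0\|\mathbf A_{00}\|^2/M)\le\log(1+L/M)+K\log\Lambda.\tag{11}$$
This is the required bound when $N>G$.

Now let $N\le G$. Then $\epsilon\lesssim1$, and (10) gives
$$\theta\le\frac{\epsilon\bar P_0}M\sup_{a,b}\|\mathbf A_{ab}\|^2\lesssim1+\frac{LN}{GM}.$$

Since $N\le M$, Lemma 3 shows that $\Pr(\|\mathbf G_q\|>K\Lambda^2)\le Ke^{-M}$. Let $\Omega$ be the set of clusters for which this event occurs. Then $\beta\lesssim1$, and Markov's inequality gives $|\Omega|\lesssim L/(NM)$ with high probability.

Furthermore, $\mathbf F_q=P\,\mathbf H_q\mathbf H_q^H/G^2$, so $\operatorname{Tr}\mathbf F_q\lesssim N/G$. Together with (9), this gives
$$\sigma\lesssim\frac L{GM}+\frac{Lc}G .$$
Theorem 1 with $\tau=1+2\epsilon+\sigma+\theta$ now yields
$$C\le\log\Big(1+\frac{LN}{GM}+\frac{Lc}G\Big)+K\log\Lambda .$$
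Combining this with (11) proves the upper bound in (3).

*Step 2: Preparation for the lower bound.* If $L<720\Lambda^5M$, the lower bound is trivial. Otherwise, with high probability, all $k$ and $u$ satisfy
$$\|\mathbf h_k\|^2\ge\frac L2,\qquad\|\mathbf g_u\|^2\ge\frac L2,\qquad\sum_q\|\mathbf g_u^q\|^2\|\mathbf h_{k(u)}^q\|^2\ge\frac{LN}2.\tag{12}$$
Indeed, each of these at most $3M$ quantities has variance at most $3\Lambda^4/L$ times its squared mean. By Chebyshev's inequality, (12) fails with probability at most $36\Lambda^4M/L$.

*Step 3: Cloud decoding.* Assume $c>0$. By part 2) of Lemma 3, applied given $\mathbf h_k$ or $\mathbf g_u$, all $k$ and $u$ satisfy
$$\sum_{j\ne k}|\mathbf h_k^H\mathbf h_j|^2\lesssim GL,\qquad\sum_{v\ne u}|\mathbf g_u^H\mathbf g_v|^2\lesssim ML$$
with high probability.

The noise variance in Proposition 1b) is $\lesssim1/\min\{1,c\}$. By (12), the matched filter $\mathbf h_k^H$ therefore gives source $k$ an SINR $\gtrsim L\min\{1,c\}/G$.

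On the second hop, send message $k$ with covariance
$$\frac{\bar P_0}{\Lambda^2LM}\sum_{u:\,k(u)=k}\mathbf g_u\mathbf g_u^H .$$
Each relay then uses power at most $\bar P_0/L$. Each user has signal power $\gtrsim L/M$ and interference power $\lesssim1$. Since $G\le M$, Proposition 1b) gives
$$C\ge\log\Big(1+\min\Big\{\frac{Lc}G,\frac LM\Big\}\Big)-K\log\Lambda.\tag{13}$$
This inequality is trivial when $c=0$.

*Step 4: Stochastic AF.* Suppose first that $N\le G$. In each slot, let cluster $q$ multiply its input by
$$\mathbf V_q=\alpha\sum_vz_v\,\mathbf g_v^q(\mathbf h_{k(v)}^q)^H ,$$
where $v$ runs over the users and the $z_v$ are standard Gaussian and common to all clusters. By (9), the mean total power is at most
$$\alpha^2M\Lambda^4N^2\sum_q\Big(1+\frac PG\|\mathbf H_q\|^2\Big)\lesssim\alpha^2MLN .$$
Hence $\alpha^2=\Lambda^{-K}/(MLN)$ is feasible for a suitable $K$.

The gain from source $j$ to user $u$ is $\alpha\sqrt{P/G}\,\sum_vz_vd_{uvj}$, where
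$$d_{uvj}=\sum_q\big((\mathbf g_u^q)^H\mathbf g_v^q\big)\big((\mathbf h_{k(v)}^q)^H\mathbf h_j^q\big).$$
We bound the three components of the SINR for all users at once, using part 2) of Lemma 3 with $J=M$.

- *Signal.* The signal power is exponential. By (12), the term $v=u$ alone gives it a mean $\gtrsim\alpha^2L^2N^2/G\gtrsim LN/(GM)$.

- *Interference.* Condition on the first hop and on $\mathbf g_u$. The variables $\sum_j|d_{uvj}|^2$, for $v\ne u$, are independent, with means at most $\Lambda^4N^2\sum_q\|\mathbf H_q\|^2\lesssim LNG$ by (9). Next, condition instead on $\mathbf g_u$ and $\mathbf h_{k(u)}$. The variables $|d_{uuj}|^2$, for $j\ne k(u)$, are independent, with means at most $\Lambda^6LN^2\lesssim LNG$. Thus the mean interference power is $\lesssim(\alpha^2/G)MLNG\lesssim1$.

- *Forwarded noise.* Its mean power is $\alpha^2\sum_v\sum_q|(\mathbf g_u^q)^H\mathbf g_v^q|^2\|\mathbf h_{k(v)}^q\|^2$. Given the first hop and $\mathbf g_u$, the terms with $v\ne u$ are independent, with means at most $\Lambda^4LN$. The term $v=u$ is at most $\Lambda^6LN^2\le\Lambda^6MLN$. Thus this power is also $\lesssim1$.

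Proposition 1a) now gives $C\ge\log(1+LN/(GM))-K\log\Lambda$.

If $N>G$, split each cluster into $\lfloor N/G\rfloor$ clusters of size $G$ and switch off the remaining relays. At least $L/2$ relays stay active, and Step 2 and the argument above apply to this subnetwork. In either case,
$$C\ge\log\Big(1+\min\Big\{\frac{LN}{GM},\frac LM\Big\}\Big)-K\log\Lambda.\tag{14}$$

The larger of the two minima in (13) and (14) is at least half of $\frac LM\min\{1,(N+Mc)/G\}$. This proves the lower bound in (3). ∎
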